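\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{asump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Lifted fast tracks and superlinear convergence\\
for continuous subanalytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fast track allows Newton's method to be applied to a nonsmooth function, but
it need not exist. We show that for every continuous subanalytic function $f$
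on a cube, convex or not, there is a substitute on which several points move
together. It is a curve of nonsingular solutions of a system of equations in
the values of $f$, and it leads to a global minimizer. Such a curve also leads
to a solution of any other solvable problem stated in terms of $f$ by a
first-order formula with rational constants. We deduce that a single
deterministic algorithm approximates a solution of each such problem within
$\epsilon$ from $O(\log\log(1/\epsilon))$ finite-precision values of $f$. No
subgradients, growth conditions or nondegeneracy are required. The bound is
asymptotic and its constants depend on the instance. For deterministic methods,
neither its order nor this dependence can be improved upon.
\end{abstract}

\noindent\textbf{Keywords} U-Lagrangian, Fast track, Subanalytic functions,
Superlinear convergence, Oracle complexity

\section{Introduction}

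The UV theory grew out of the search for a superlinearly convergent black-box
method in nonsmooth optimization; the history is told in \cite{MS12}. The
U-Lagrangian of \cite{LOS} removes the kink of a convex function by minimizing
over a subspace $\V$. In good cases the minimizers trace out a smooth
\emph{fast track} \cite{MS02}, and Newton steps along it make the serious steps
of a bundle method converge superlinearly \cite{MS05}. Liu, Eberhard and Luo
\cite{LEL} confined the minimization to a ball of $\V$. This gave a
U-Lagrangian for nonconvex prox-regular functions that needs no growth
condition, and they related its fast tracks to partial smoothness
\cite{Lewis}. One would like to know whether fast convergence also survives the
loss of convexity and growth. There are three obstacles. A fast track may not
exist: for $\max\{|v|,u^2\}$ at the origin, the $\V$-minimizer is $u^2$ or
$-u^2$ according to the sign of the chosen subgradient. When the track exists,
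the Hessian along it may be singular. Finally, the track lies in the set where
the function is not smooth, and reaching it costs oracle calls.

Beyond the univariate case \cite{LM}, the published superlinear rates that we
know of, with all oracle calls counted, require special structure. Lewis and
Wylie \cite{LW} treat finite max functions under strong second-order
conditions, using Hessians. Charisopoulos and Davis \cite{CD} treat sharp
semismooth functions with known optimal value. Gebken and Ulbrich \cite{GU} use
higher-order cutting planes under a growth condition, and obtain a rate in
oracle calls when the inner loops have bounded length. The semismooth Newton
method for tame equations \cite{BDL} needs nonsingular generalized Jacobians.
For functions with quadratic growth and a regular active manifold, Davis and
Jiang \cite{DJ} obtain a nearly linear rate that is independent of the
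dimension.

In this paper we assume only that $f$ is continuous and subanalytic on a cube.
This class contains the real-analytic functions and is closed under maxima,
norms, roots, eigenvalues of symmetric matrices, composition and partial
minimization over cubes. Our starting point is a simple observation. At a
strict interior minimizer of such a function of one variable, the system
\[
f(z_1)=f(z_2),\qquad z_2-z_1=t
\]
has a solution that tends to the minimizer as $t\downarrow0$. For small $t>0$
the function is analytic at both points, and the Jacobian is nonsingular
because the two slopes have opposite signs. This holds however flat or sharp
the minimum is. We call a curve of this kind a \emph{lifted track}.

Section \ref{s:lag} shows that the construction passes through the operation
that defines the U-Lagrangian. Section \ref{s:nest} shows that nested
U-Lagrangians and limits express a solution of any solvable first-order problem
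about $f$ with rational constants. Examples are global minimizers, critical
points, minimax points, Nash equilibria and bilevel optima. Each such problem
therefore has a lifted track (Theorem \ref{t:track}). Our main result, Theorem
\ref{t:main}, is that one algorithm solves all of them to accuracy $\epsilon$
with $O(\log\log(1/\epsilon))$ approximate function values, which contain
$O(\log(1/\epsilon))$ bits in total. At a strict local minimizer we also
construct an iteration of any prescribed order, with a bounded number of exact
values per step, that converges from a full neighborhood (Theorem
\ref{t:local}). It uses finitely many rational parameters that depend on $f$.
Theorem \ref{t:lower} shows that for deterministic methods the order
$\log\log(1/\epsilon)$ is optimal and its coefficient must depend on $f$.

These are asymptotic statements about each fixed instance. The universal
algorithm finds its track by an exhaustive search, for whose duration we give
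no bound, and we do not propose it as a practical method. It has no stopping
test, since finitely many values cannot exclude a narrow well elsewhere. In
particular there is no conflict with the worst-case bounds of \cite{NY}.

Several ideas are borrowed. Moving a bundle of points by Newton's method is the
approach of \cite{LW}. Extrapolating a Puiseux curve to a singular endpoint is
the power series endgame of \cite{MSW}, where an analytic homotopy is given in
advance. Describing definable sets by closures and nested limits of smooth sets
is in the spirit of Wilkie's theorem of the complement \cite{Wilkie}. The
search is Gold's identification by enumeration \cite{Gold}. Section
\ref{s:local} adapts the Tschirnhaus transformation used in resolution of
singularities \cite{BM}, and Section \ref{s:lower} adapts the interpolation
argument of \cite{BWW}.

We write $\norm{\cdot}$ for the maximum norm, $a_+=\max\{a,0\}$, and $\cl X$
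for the closure of $X$. The truncated distance to $X$ is
$d_X=\min\{1,\dist(\cdot,X)\}$, with $d_\emptyset=1$. The function $1_X$ equals
$1$ on $X$ and $0$ elsewhere. The word \emph{subanalytic} always means globally
subanalytic, which for compact sets is the usual notion.

\section{Preliminaries}

We collect here the facts about subanalytic sets that will be needed. Items
(i)--(iv) below can be found in \cite{BM,vdD,vdDM}. Item (v) is due to
Paw\l ucki \cite{Paw} and is used only in Section \ref{s:local}.

A subanalytic subset of $\R^l$ is \emph{negligible} if it has empty interior,
or equivalently dimension less than $l$. A property holds for \emph{generic}
$x$ if it holds outside a negligible set.

\begin{proposition}\label{p:facts}
(i) Sets defined by first-order formulas from subanalytic sets and functions
are subanalytic. They form an o-minimal structure with analytic cell
decomposition. In particular, subanalytic functions are analytic near generic
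points, the monotonicity theorem holds, and subanalytic families of nonempty
sets have subanalytic selections.

(ii) If $A\ne\emptyset$ is subanalytic, then $\cl(\cl A\setminus A)$ has smaller
dimension than $A$. So does the set of discontinuities of a subanalytic
function on $A$. Subanalytic injections preserve dimension.

(iii) If $g\colon(0,t_0)\to\R$ is subanalytic, then $t^ag(t^q)$ extends
analytically to $t=0$ for some positive integers $a,q$. Hence subanalytic
functions of one variable are polynomially bounded at $0$ and at $\infty$.

(iv) A continuous subanalytic function on a compact set is H\"older continuous.

(v) If $D\subset\R^l$ is open and $F\colon D\times(0,s_0)\to\R$ is bounded and
subanalytic, then there is an integer $q\ge1$ such that, for generic
$\theta\in D$, the function $(\theta',\sigma)\mapsto F(\theta',\sigma^q)$
extends analytically to a neighborhood of $(\theta,0)$.
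\end{proposition}

The next lemma turns iterated limits into single limits. For an integer
$K\ge2$, define the \emph{wedge}
\[
\Lambda_K=\{(\lambda_0,\dots,\lambda_r)\colon \lambda_0\ge K,\
\lambda_i\ge\lambda_{i-1}^K\text{ for }i=1,\dots,r\}.
\]
Wedges have nonempty interior and shrink as $K$ grows.

\begin{lemma}\label{l:wedge}
(i) Every subanalytic subset of $\R^{r+1}$ contains a wedge or is disjoint from
a wedge.

(ii) Let $g_i\colon\R^i\to\R^d$, $0\le i\le r$, be subanalytic. Suppose that
\[
g_{i-1}(\lambda_1,\dots,\lambda_{i-1})
=\lim_{\lambda_i\to\infty}g_i(\lambda_1,\dots,\lambda_i)
\]
for $i=1,\dots,r$ and generic $(\lambda_1,\dots,\lambda_{i-1})$. Then
$\norm{g_r-g_0}\le1/\lambda_0$ on some wedge.
\end{lemma}

\begin{proof}
(i) By cell decomposition, the set or its complement contains a cell
\[
C=\{\lambda_0>\beta_0,\
\lambda_i>\beta_i(\lambda_0,\dots,\lambda_{i-1})\text{ for }i=1,\dots,r\}
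\]
with continuous subanalytic $\beta_i$. Suppose inductively that the projection
of $C$ to the coordinates $\lambda_0,\dots,\lambda_{i-1}$ contains a wedge. The
part of that wedge where $\lambda_{i-1}\le s$ is compact. The maximum of
$\beta_i$ over it is therefore a finite subanalytic function of large $s$. For
some $K'$ it is less than $s^{K'}$ whenever $s\ge K'$. Enlarging $K$ to at
least $K'$ completes the induction.

(ii) Fix $i$. Every wedge contains a point at which
$\norm{g_i-g_{i-1}}\le1/(r\lambda_0)$: choose the coordinates before
$\lambda_i$ generically, and the remaining ones successively large. By (i) this
inequality holds on a whole wedge. Sum over $i$.
\end{proof}

The following assumption is in force through Section \ref{s:track}. We allow
vector values in order to cover constraints and games.

\begin{asump}\label{a:f}
The map $f\colon[0,1]^n\to\R^m$ is continuous and subanalytic.
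\end{asump}

We extend $f$ to $\R^n$ by composing it with the coordinatewise projection onto
the cube. The extension is bounded, subanalytic and H\"older continuous. We fix
an open subanalytic set $\Omega\subset\R^n$, with negligible complement, on
which it is analytic.

\begin{definition}
A \emph{problem} is a first-order formula $\Phi(x)$ with free variables
$x\in\R^d$. It is built from rational constants, $+,\times,=,<$, symbols for
the components $f_1,\dots,f_m$, logical connectives, and quantifiers over
$\R$. A \emph{solution} is a point that satisfies it.
\end{definition}

For $m=1$, global minimization is the problem
\[
x\in[0,1]^n\ \wedge\ \forall y\ f(x)\le f(y).
\]
Local and constrained minimizers, limiting and Clarke critical points, minimax
points, Nash equilibria and bilevel optima are described in the same way, by
writing out their definitions.

\section{U-Lagrangian}\label{s:lag}

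The local U-Lagrangian of \cite{LEL} is the infimum of
$f(\bar x+u+v)-\langle\bar g_v,v\rangle$ over a ball in a subspace $\V$. We use
this operation with $\V$ a coordinate line, and impose no relation between $\V$
and the subdifferential. Absorbing the linear term into the function, we call
\begin{equation}\label{e:L}
L(x)=\min_{|y|\le1}g(x,y)\qquad(x\in\R^l,\ y\in\R)
\end{equation}
the U-Lagrangian of $g$. It need not be smooth. This section identifies a
weaker property that it always inherits from $g$.

\begin{definition}
An \emph{$f$-system} with parameter $x\in\R^l$ and unknown $z\in\R^s$ is a
system of $s$ equations
\[
E(x,z):=P\bigl(x,z,f(\pi_1z),\dots,f(\pi_kz)\bigr)=0,
\]
where $P$ is a polynomial map with rational coefficients and each $\pi_iz$
lists $n$ of the coordinates of $z$. A solution is \emph{regular} if every
$\pi_iz$ lies in $\Omega$ and $D_zE(x,z)$ is invertible.
\end{definition}

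Systems can be \emph{stacked}: the unknowns of one may serve as parameters of
the next. The combined Jacobian is block triangular, so regularity is
preserved.

\begin{definition}
Let $g\colon\R^l\to\R$ be subanalytic, where $l\ge0$. We write $g\in\T_0$ if
$\R^l$ is covered, up to a negligible set, by finitely many subanalytic
\emph{pieces} with the following property. On each piece, $g(x)=z_1(x)$ for a
subanalytic family $z(x)$ of regular solutions of one $f$-system. We write
$g\in\T_{r+1}$ if there is $G\in\T_r$ on $\R^{l+1}$ such that
\[
g(x)=\lim_{\lambda\to\infty}G(x,\lambda)\quad\text{for generic }x.
\]
We call $g$ \emph{traceable} if it belongs to some $\T_r$.
\end{definition}

Functions defined on part of $\R^l$ are extended by zero. For $l=0$ the
definition describes traceable numbers.

\begin{lemma}\label{l:ops}
(i) The class $\T_0$ contains the polynomials with rational coefficients, and
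$\T_r\subset\T_{r+1}$. Each $\T_r$ is closed under sums, products, permutation
of variables, addition of dummy variables, and multiplication by $1_A$ for
subanalytic $A$. It is also closed under replacing a variable $y$ by $a+b/y$,
with $a,b$ rational and $b\ne0$.

(ii) If $g=(g_1,\dots,g_n)$ has traceable components, then so does $f\circ g$.
\end{lemma}

\begin{proof}
(i) Let $r=0$. Sums, products and the substitution are obtained by stacking,
with one additional equation that is linear in one additional unknown. The
substitution pulls negligible sets back to negligible sets. To multiply by
$1_A$, intersect the pieces with $A$ and use the system $z_1=0$ on the
complement. The remaining claims for $r=0$ are immediate. All the operations
commute with limits in a further variable, so the closure properties follow by
induction on $r$. A dummy variable gives $\T_r\subset\T_{r+1}$.

(ii) Since $f$ is continuous, it commutes with limits, and we may assume that
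$g_i\in\T_0$. Define $z'\in\R^n$ by $\lambda_i(z'_i-g_i(x))=1$ for
$i=1,\dots,n$. For each $x$, the set of $\lambda$ with $z'\notin\Omega$ has
empty interior. Thus $z'\in\Omega$ for generic $(x,\lambda)$. Stacking the
systems for $g$, these equations, and $z_0=f_j(z')$ shows that
$f_j(z')\in\T_0$ as a function of $(x,\lambda)$. Now let
$\lambda_n,\dots,\lambda_1$ tend to infinity in turn.
\end{proof}

\begin{lemma}\label{l:sec}
Let $g\in\T_r$ on $\R^{l+1}$. Let $A\subset\R^{l+1}$ and $Y\colon A\to\R$ be
subanalytic, with
\begin{equation}\label{e:sec}
g(x,Y(x,v))=v\quad\text{for all }(x,v)\in A.
\end{equation}
Then $Y\in\T_r$.
\end{lemma}

\begin{proof}
The map $\iota(x,v)=(x,Y(x,v))$ is injective on $A$, so it pulls negligible
sets back to negligible sets. Hence a generic point of $A$ is an interior point
near which $Y$ is analytic, and $g$ is analytic near its image. Differentiating
\eqref{e:sec} in $v$ gives
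\begin{equation}\label{e:nz}
\partial_yg(\iota(x,v))\ne0\quad\text{for generic }(x,v)\in A.
\end{equation}

We use induction on $r$. Let $r=0$. For generic $(x,v)\in A$, the point
$\iota(x,v)$ is interior to a piece of $g$, and the corresponding family
$z(x,y)$ is continuous near it. This family is then the branch of
$E(x,y,z)=0$ given by the implicit function theorem. Consider the system
\[
E(x,y,z)=0,\qquad z_1-v=0
\]
in the unknowns $(y,z)$. A vector $(\dot y,\dot z)$ in the kernel of its
Jacobian satisfies $\dot z=\partial_yz\,\dot y$ and $\partial_yg\,\dot y=0$. By
\eqref{e:nz} it vanishes. So $(Y,z\circ\iota)$ is a regular solution, and
$Y\in\T_0$.

Let $r>0$, and let $g=\lim_\lambda G$ generically, with $G\in\T_{r-1}$. Let
$A'$ be the set of $(x,v,\lambda)\in A\times(0,\infty)$ for which
\[
Z(x,v,\lambda)=\{y\colon G(x,y,\lambda)=v\}
\]
is nonempty. On $A'$ choose a subanalytic selection $\tilde Y\in Z$ with
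$|\tilde Y-Y|\le\dist(Y,Z)+1/\lambda$. The induction hypothesis, with
parameters $(x,\lambda)$, gives $\tilde Y\in\T_{r-1}$.

By cell decomposition, a generic point of $\R^{l+1}$ has a neighborhood $N$
such that $G$ is continuous on $N\times(\lambda_*,\infty)$ for some
$\lambda_*$, and $G(\cdot,\lambda)\to g$ pointwise on $N$. For generic
$(x,v)\in A$ this applies at $\iota(x,v)$. By \eqref{e:nz}, the numbers
$g(x,Y\pm\epsilon)-v$ have opposite signs for all small $\epsilon>0$. The same
then holds for $G(x,Y\pm\epsilon,\lambda)-v$ when $\lambda$ is large, so $Z$
meets $[Y-\epsilon,Y+\epsilon]$. Therefore $\tilde Y\to Y$ at generic points of
$A$. Both functions vanish outside $A$, and so $Y\in\T_r$.
\end{proof}

\begin{theorem}\label{t:lag}
If $g(x,y)$ is traceable and continuous in $y$, then its U-Lagrangian
\eqref{e:L} is traceable.
\end{theorem}

\begin{proof}
We first arrange that the minimizer is unique. For fixed $x$, the function
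\[
\mu\mapsto\min_{|y|\le1}\{g(x,y)+\mu y\}
\]
is concave, and every minimizer $y$ is a supergradient of it. So the minimizer
is unique for all but countably many $\mu$. The traceable function
$g(x,y)+y/\lambda$ therefore has a unique minimizer over $[-1,1]$ for generic
$(x,\lambda)$. Its U-Lagrangian tends to $L$ as $\lambda\to\infty$. Renaming
$(x,\lambda)$ as $x$, we may assume that $g(x,\cdot)$ has a unique minimizer
$c(x)$ for generic $x$.

On the set where $c(x)=\pm1$ we have
$L(x)=\lim_{\lambda\to\infty}g(x,\pm(1-1/\lambda))$. By Lemma \ref{l:ops} it
remains to prove that $L1_A$ is traceable, where $A$ is the set on which the
minimizer is unique and $|c(x)|<1$.

For $x\in A$, let $Y_-(x,v)$ and $Y_+(x,v)$ be the least and the greatest
$y\in[-1,1]$ with $g(x,y)=v$, whenever there is such a $y$. Both are traceable
by Lemma \ref{l:sec}. Hence so is the width
\[
W(x,v)=Y_+(x,v)-Y_-(x,v).
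\]
For $v$ slightly larger than $L(x)$, the intermediate value theorem gives
$Y_-<c(x)<Y_+$. By compactness and uniqueness, $Y_\pm\to c(x)$ as
$v\downarrow L(x)$. Thus $W(x,\cdot)$ is positive there and tends to zero. By
the monotonicity theorem it is continuous and strictly increasing on some
interval $(L(x),L(x)+\epsilon)$.

For $x\in A$, let $V(x,\omega)$ be the least $v>L(x)$ with $W(x,v)=\omega$,
whenever a least one exists. It exists for small $\omega>0$ and tends to $L(x)$
as $\omega\downarrow0$. Lemma \ref{l:sec}, applied to $W$, shows that $V$ is
traceable. Finally,
\[
L(x)1_A(x)=\lim_{\lambda\to\infty}V(x,1/\lambda).\qedhere
\]
\end{proof}

\section{Nested U-Lagrangians}\label{s:nest}

We now show that quantifiers can be replaced by U-Lagrangians and limits. The
expressions constructed in this section depend on the formula $\Phi$ and not on
$f$. This is what will make the algorithm universal.

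\begin{definition}
A \emph{term} is an expression built from variables and rational constants by
sums, products, substitution into the components of $f$, and the operation
\eqref{e:L}. A \emph{limit term} is an expression
\[
a(x)=\lim_{\lambda_1\to\infty}\cdots\lim_{\lambda_r\to\infty}
T(x,\lambda_1,\dots,\lambda_r),
\]
where $T$ is a term and the $\lambda_i$ range over $[0,\infty)$. We require
that, for every $f$ satisfying Assumption \ref{a:f}, each limit exists locally
uniformly in $x$ when the preceding parameters are fixed.
\end{definition}

Terms and limit terms define continuous subanalytic functions. By Lemma
\ref{l:ops} and Theorem \ref{t:lag}, these functions are traceable. Since
$|a|=-\min_{|y|\le1}ay$, terms may contain absolute values, positive parts,
finite minima and the norm $\norm{\cdot}$.

The operations that form terms preserve locally uniform convergence of
continuous functions, and so does substitution of polynomials for variables.
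Limit terms are therefore closed under all these operations: one concatenates
the lists of parameters.

\begin{lemma}\label{l:union}
Let $c(x,\lambda)\ge0$ be a limit term such that the sets
$A_\lambda=\{x\colon c(x,\lambda)=0\}$ increase with $\lambda\ge0$. Put
\[
A=\bigcup_{\lambda\ge0}A_\lambda,\qquad X=\cl A,\qquad
X'=\bigcap_{\lambda\ge0}\cl(X\setminus A_\lambda).
\]
Then

(i) $d_X$ and $d_{X'}$ are given by limit terms;

(ii) $A=(X\setminus X')\cup(A\cap X')$, and $\dim(A\cap X')<\dim A$ if
$A\ne\emptyset$.
\end{lemma}

\begin{proof}
(i) If $e$ is continuous with zero set $Z$, then by compactness
\begin{equation}\label{e:dist}
d_Z(x)=\lim_{\mu\to\infty}\min\Bigl\{1,\
\min_{\norm{\xi}\le1}\bigl(\norm{\xi}+\mu|e(x+\xi)|\bigr)\Bigr\}.
\end{equation}
Apply this to $e=c(\cdot,\lambda)$, and use
$d_X=\lim_{\lambda}d_{A_\lambda}$. Next apply it to
$e=d_X+(1-\nu c(\cdot,\lambda))_+$. The zero sets $Z_{\lambda,\nu}$ of these
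functions increase to $X\setminus A_\lambda$ as $\nu\to\infty$. The closed sets
$\cl(X\setminus A_\lambda)$ decrease to $X'$. Hence
\[
d_{X'}=\lim_{\lambda\to\infty}\lim_{\nu\to\infty}d_{Z_{\lambda,\nu}}.
\]
Each of these limits is a monotone limit of continuous functions of $x$, and is
itself continuous. By Dini's theorem it is locally uniform.

(ii) A point of $X\setminus X'$ lies in some $A_\lambda$, which proves the
identity. The function $\ell(x)=\inf\{\lambda\ge0\colon x\in A_\lambda\}$ is
subanalytic on $A$. Suppose that $\ell$ is continuous at $x\in A$ and that
$x\notin\cl(X\setminus A)$. Then $X$ coincides with $A_{\ell(x)+1}$ near $x$,
so $x\notin X'$. Proposition \ref{p:facts}(ii) gives the dimension bound.
\end{proof}

\begin{proposition}\label{p:qe}
From a problem $\Phi$ one can compute finitely many limit terms $a_i,b_i$ such
that, for every $f$ satisfying Assumption \ref{a:f}, the solution set is
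\begin{equation}\label{e:form}
\bigcup_i\{x\colon a_i(x)=0,\ b_i(x)\ne0\}.
\end{equation}
One can also compute a limit term for the truncated distance to this set.
\end{proposition}

\begin{proof}
We use induction on $\Phi$. Atomic formulas can be written as $T=0$ or
$T_+\ne0$ for a term $T$. Sets of the form \eqref{e:form} are closed under
Boolean operations, because
\[
\{a=0,b\ne0\}\cap\{a'=0,b'\ne0\}=\{a^2+a'^2=0,\ bb'\ne0\}
\]
and the complement of $\{a=0,b\ne0\}$ is $\{a\ne0\}\cup\{b=0\}$.

It remains to treat
$A=\{x\in\R^l\colon\exists y\in\R\ \ a(x,y)=0,\ b(x,y)\ne0\}$. This set has the
form considered in Lemma \ref{l:union}, with
\[
c(x,\lambda)=\min_{|y|\le1}
\Bigl\{|a(x,\lambda y)|+\bigl(1-\lambda|b(x,\lambda y)|\bigr)_+\Bigr\}.
\]
Thus $A$ is the union of $\{d_X=0,\ d_{X'}\ne0\}$ and the remainder
$A\cap X'$. The remainder again has the form considered in the lemma, with
$c+d_{X'}$ in place of $c$. Its dimension drops at each repetition, so it is
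empty after $l+1$ rounds, whatever $f$ is.

For the last assertion, apply the same construction to each
$\{a_i=0,b_i\ne0\}$ with a dummy variable $y$, and take the minimum of the
resulting functions $d_X$.
\end{proof}

\begin{theorem}\label{t:term}
From a problem $\Phi$ one can compute a vector of terms
$T(\lambda_1,\dots,\lambda_r)$ with the following property. Whenever Assumption
\ref{a:f} holds and $\Phi$ has a solution, the iterated limit
\begin{equation}\label{e:xbar}
\bar x=\lim_{\lambda_1\to\infty}\cdots\lim_{\lambda_r\to\infty}
T(\lambda_1,\dots,\lambda_r)
\end{equation}
exists and is a solution.
\end{theorem}

\begin{proof}
We first single out one solution by the usual rule \cite[Chapter 6]{vdD}. In a
nonempty subanalytic set $S\subset\R$, choose the least element if there is
one. Otherwise let $(\alpha,\beta)\subset S$ be the maximal open interval with
$\alpha=\inf S$. Choose $(\alpha+\beta)/2$, $\alpha+1$, $\beta-1$ or $0$,
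according to which endpoints are finite. Apply this rule to one coordinate
after another. For each $i$ this yields a formula, depending only on $\Phi$,
whose only solution is the coordinate $\bar x_i$ of a solution $\bar x$ of
$\Phi$.

By Proposition \ref{p:qe}, $d_i=d_{\{\bar x_i\}}$ is given by a limit term.
Moreover,
\[
\bar x_i=\lim_{\lambda\to\infty}\lim_{\mu\to\infty}
\min\Bigl\{\lambda,\ \min_{|y|\le1}\bigl(\lambda y+\mu\,d_i(\lambda y)\bigr)\Bigr\},
\]
since the inner limit is $\bar x_i$ if $\lambda\ge|\bar x_i|$ and is $\lambda$
otherwise. Move the limits that define $d_i$ outside the two minima, and
concatenate the parameters of the $d$ coordinates.
\end{proof}

\section{Fast track}\label{s:track}

In this section we construct the tracks, show how to follow one, and then show
how to find one.

\begin{definition}[Lifted track]
A \emph{lifted track leading to $\bar x\in\R^d$} consists of an $f$-system
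$E(t,z)=0$ with one parameter and a curve $z\colon(0,t_0)\to\R^s$ such that

(i) $z(t)$ is a regular solution for every $t\in(0,t_0)$;

(ii) $t^az(t)$ extends analytically to $t=0$ for some integer $a\ge0$;

(iii) the first $d$ coordinates of $z(t)$ tend to $\bar x$ as $t\downarrow0$.
\end{definition}

Unlike a classical fast track, a lifted track uses $f$ only at points where $f$
is analytic. Nonsmoothness and degeneracy appear only in the limit $t=0$.

\begin{theorem}\label{t:track}
Suppose Assumption \ref{a:f} holds and the problem $\Phi$ has a solution. Then
a lifted track leads to the solution $\bar x$ in \eqref{e:xbar}. In particular,
if $m=1$, a lifted track leads to a global minimizer of $f$.
\end{theorem}

\begin{proof}
Terms are traceable, so by \eqref{e:xbar} the coordinates of $\bar x$ are
traceable numbers. They belong to a common class $\T_r$, with $r$ possibly
larger than in \eqref{e:xbar}. Unwinding the definition gives maps
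$g_0=\bar x,g_1,\dots,g_r$ as in Lemma \ref{l:wedge}(ii), where the components
of $g_r$ lie in $\T_0$.

By Lemma \ref{l:wedge} there is a wedge $\Lambda_K$ on which
$\norm{g_r-\bar x}\le1/\lambda_0$, and on which
$(\lambda_1,\dots,\lambda_r)$ stays in a single piece for each component. Here
we use that a wedge cannot lie in a negligible set. Stack the $d$ corresponding
systems on the equations
\[
t^{K^i}\lambda_i=1,\qquad i=1,\dots,r.
\]
For $t\le1/K$ and $\lambda_0=1/t$, these equations describe a point of
$\Lambda_K$. After reordering the unknowns, we obtain a subanalytic curve
satisfying (i) and (iii). By Proposition \ref{p:facts}(iii), replacing $t$ by a
suitable power $t^q$ gives (ii).
\end{proof}

We access $f$ through an \emph{oracle}. Given a rational point and a precision
$b$ written in unary, it returns a vector with $b$ binary places that is within
$2^{-b}$ of the value of $f$.

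\begin{definition}[Scheme]\label{d:scheme}
A \emph{scheme} consists of an $f$-system $E(t,z)$ with $s\ge d$ unknowns,
positive integers $K$ and $K'$, a number $t_1\in\{\frac12,\frac14,\dots\}$, and
vectors $w_1,\dots,w_N\in\mathbb{Q}^s$, where $N=15K$. Its stage
$k=1,2,\dots$ proceeds as follows, with $t=t_k$.

\emph{Corrector.} Let $\tilde E$ denote $E$ computed from values of $f$ with
error at most $t^{K'}$. For each $i$, perform the next step first with
$\delta=t^{6K}$ and then with $\delta=t^{9K}$. Form the matrix $J$ with columns
\[
\bigl(\tilde E(it,w_i+\delta e_j)-\tilde E(it,w_i)\bigr)/\delta,
\qquad j=1,\dots,s,
\]
and replace $w_i$ by $w_i-J^{-1}\tilde E(it,w_i)$, rounded to multiples of
$\delta^2$. The stage \emph{breaks down} if $J$ is singular or if the new
vector has norm greater than $2t^{-K}$.

\emph{Output.} Let $x_k$ consist of the first $d$ coordinates of $w_1$.

\emph{Predictor.} Let $p$ be the polynomial of degree less than $N$ with
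$p(it)=(it)^Kw_i$ for $i=1,\dots,N$. Put $t_{k+1}=t^2$ and replace each $w_i$
by $(it^2)^{-K}p(it^2)$.
\end{definition}

A scheme is a finite object. For a fixed scheme, each stage makes a bounded
number of oracle calls and arithmetic operations. Until a breakdown, all the
rational numbers in stage $k$ have $O(2^k)$ bits.

\begin{proposition}\label{p:follow}
If a lifted track leads to $\bar x$, then some scheme never breaks down and
satisfies $\norm{x_k-\bar x}\le\frac12\,2^{-2^k}$ for all $k$.
\end{proposition}

\begin{proof}
Let $\rho(\tau)=\frac12\min_i d_{\R^n\setminus\Omega}(\pi_iz(\tau))$, or
$\rho=\frac12$ if $f$ does not occur in $E$. For small $\tau>0$ this is a
positive subanalytic function. The maximum of $\norm{D_z^2E(\tau,\cdot)}$ on
the closed ball of radius $\rho(\tau)$ about $z(\tau)$ is finite and
subanalytic. By Proposition \ref{p:facts}(iii) there is a positive integer
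$K\ge a$ such that, for small $\tau$,
\[
\rho(\tau)\ge\tau^K,\qquad \norm{z(\tau)}\le\tau^{-K},\qquad
\norm{D_zE(\tau,z(\tau))^{-1}}\le\tau^{-K},
\]
and $\norm{D_z^2E}\le\tau^{-K}$ on that ball. Since $P$ is a polynomial and $f$
is bounded, we can choose $K'$ so that $\norm{\tilde E-E}\le t^{18K}$ at
arguments of norm at most $3t^{-K}$, for small $t$. The constants below do not
depend on $t$.

We claim that the inequalities
\begin{equation}\label{e:inv}
\norm{w_i-z(it)}\le t^{6K},\qquad i=1,\dots,N,
\end{equation}
pass from the start of one stage to the start of the next when $t$ is small.

Consider a corrector step with $\norm{w-z}\le\delta$, where $z=z(it)$, and put
$D=D_zE(it,z)$. Taylor's theorem gives
\[
J=D+O(t^{-K}\delta),\qquad \tilde E(it,w)=D(w-z)+O(t^{-K}\delta^2).
\]
Since $\delta\le t^{6K}$, the matrix $J$ is invertible and
$\norm{J^{-1}}\le2t^{-K}$. The new error, including rounding, is
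$O(t^{-2K}\delta^2)$, which is at most $t^{-3K}\delta^2$ for small $t$. The two
steps therefore reduce the error from $t^{6K}$ to $t^{9K}$ and then to
$t^{15K}$. No breakdown occurs.

The function $\tau^Kz(\tau)$ is analytic at $0$, so its interpolant at
$t,2t,\dots,Nt$ has error $O(t^N)$ on $[0,Nt]$. The Lagrange basis polynomials
are bounded on this interval independently of $t$. Hence
\[
p(\tau)=\tau^Kz(\tau)+O(t^{15K})\quad\text{on }[0,Nt].
\]
The predicted vectors thus have error $O(t^{13K})$, which is at most
$(t^2)^{6K}$ for small $t$. This proves the claim.

Choose $t_1$ small and rational $w_i$ satisfying \eqref{e:inv}. By (ii) and
(iii), the first $d$ coordinates of $z(t)$ are $\bar x+O(t)$. Therefore
$\norm{x_k-\bar x}\le Ct_k=Ct_1^{2^{k-1}}$, with $C$ independent of $t_1$. This
gives the required bound when $t_1$ is small enough.
\end{proof}

To recognize a good scheme we compare it with a very slow method.

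\begin{lemma}\label{l:slow}
There is an algorithm that, given $\Phi$ and the oracle, computes rational
vectors $y_1,y_2,\dots$, each in finite time, with the following property. If
Assumption \ref{a:f} holds and $\Phi$ has a solution, then
$\norm{y_j-\bar x}\le2/j$ for all large $j$, where $\bar x$ is given by
\eqref{e:xbar}.
\end{lemma}

\begin{proof}
For a term $S$ and $h=2^{-b}$, let $S_h$ be the result of taking every minimum
over $[-1,1]\cap h\mathbb{Z}$ and every value of $f$ with error at most $h$.
There are $C,\eta>0$, depending on $S$ and $f$, such that for $R\ge2$ and
$\norm{x},\norm{x'}\le R$,
\[
|S(x)|\le R^C,\qquad |S(x)-S(x')|\le R^C\norm{x-x'}^\eta,\qquad
|S_h(x)-S(x)|\le R^Ch^\eta,
\]
the last for rational $x$. Indeed, bounds of this form hold for variables and
constants. They are preserved by sums, products and \eqref{e:L}, and by
substitution into the bounded H\"older map $f$.

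Let $T$ be as in Theorem \ref{t:term}. Put $\lambda_0=j$,
$\lambda_i=2^{\lambda_{i-1}}$ and $h=2^{-\lambda_r}$, and let
$y_j=T_h(\lambda_1,\dots,\lambda_r)$. The point $\lambda$ lies in any given
wedge when $j$ is large, so Lemma \ref{l:wedge}(ii) gives
$\norm{T-\bar x}\le1/j$ there. Also
$\norm{T_h-T}\le\lambda_r^C2^{-\eta\lambda_r}\le1/j$ for large $j$.
\end{proof}

\begin{theorem}\label{t:main}
There is a deterministic algorithm, whose only inputs are a problem $\Phi$ and
an oracle for $f$, with the following property. If Assumption \ref{a:f} holds
and $\Phi$ has a solution, then the outputs converge to a solution $\bar x$.
For all small $\epsilon>0$, they come and stay within $\epsilon$ of $\bar x$
after at most
\[
C\log\log(1/\epsilon)
\]
oracle calls. These calls and their answers have total length at most
$C\log(1/\epsilon)$ bits, and the algorithm uses at most $C\log^2(1/\epsilon)$
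bit operations. The constant $C$ and the threshold for $\epsilon$ depend on
$\Phi$, $f$ and the oracle.
\end{theorem}

\begin{proof}
Enumerate all pairs consisting of a scheme and an integer $j_0\ge1$. The
algorithm takes the pairs in order and runs the current scheme stage by stage,
reporting its outputs. After each stage it performs one elementary step of the
computation in Lemma \ref{l:slow}, which is never restarted. It moves on to the
next pair as soon as the scheme breaks down or one of these tests fails:
\begin{align}
\norm{x_{k+1}-x_k}&\le2^{-2^k},\label{e:t1}\\
\norm{x_k-y_j}&\le2/j+2^{-2^k}
\quad\text{for all }y_j\text{ computed so far with }j\ge j_0.\label{e:t2}
\end{align}

By Theorem \ref{t:track}, Proposition \ref{p:follow} and Lemma \ref{l:slow},
some pair would never be rejected. So after finitely many steps the algorithm
reaches a pair that it keeps forever, either that one or an earlier one.

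For the pair that is kept, \eqref{e:t1} shows that $x_k$ converges to a point
$x_\infty$, with $\norm{x_k-x_\infty}\le2\cdot2^{-2^k}$. Every $y_j$ is
eventually computed, so \eqref{e:t2} gives $\norm{x_\infty-y_j}\le2/j$ for all
$j\ge j_0$. Since $y_j\to\bar x$, we conclude that $x_\infty=\bar x$.

Accuracy $\epsilon$ is thus reached at a stage $k$ with
$2^k=O(\log(1/\epsilon))$. Stage $i$ and its tests use $O(1)$ calls of length
$O(2^i)$ and $O(4^i)$ bit operations. Up to stage $k$, the slow computation
contributes $O(k)$ calls of length $O(k)$. The rejected pairs contribute a cost
that is independent of $\epsilon$. Summing over $i\le k$ gives the three
bounds.
\end{proof}

\begin{corollary}
One deterministic algorithm, using only approximate function values, converges
to a global minimizer $\bar x$ of every continuous subanalytic
$f\colon[0,1]^n\to\R$. It attains $\norm{x-\bar x}\le\epsilon$ and
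$f(x)-\min f\le\epsilon$ after $O(\log\log(1/\epsilon))$ calls as
$\epsilon\to0$, with constants depending on $f$ and the oracle.
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:main} to global minimization, and use the H\"older
continuity of $f$.
\end{proof}

\begin{remark}
The objects of the UV theory also have first-order definitions. Theorem
\ref{t:main} therefore computes, at the same rate, a minimizer together with
the projector onto its space $\U$ and, when it exists, the Hessian of its local
U-Lagrangian for $\bar g=0$ and a given rational radius.
\end{remark}

\section{Local convergence}\label{s:local}

A scheme has to be started close to its track. At a strict local minimizer a
different construction works from every nearby point. In this section values
and arithmetic are exact.

\begin{theorem}\label{t:local}
Let $f$ be real-valued, continuous and subanalytic near a strict local
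minimizer $\bar x\in\R^n$, and let $N\ge2$ be an integer. There are
$\delta_0>0$ and a procedure that uses a bounded number of values of $f$ and
has the following property. Given $\delta\in(0,\delta_0]$ and any $y$ with
$\norm{y-\bar x}\le\delta$, it returns $y^+$ with
$\norm{y^+-\bar x}\le\delta^N$. The procedure is specified by finitely many
rational numbers. These depend on $f$ and $N$, but are the same for all
translates of $f$.
\end{theorem}

Iterating $(y,\delta)\mapsto(y^+,\delta^N)$ gives convergence of R-order $N$
per iteration.

\begin{proof}
Throughout, $\delta$ is small and constants do not depend on it. Call a
function $g$ defined near $\bar x$ \emph{accessible} if, for every rational
$\eta\in(0,1]$ and every $M$, a bounded number of values of $f$ suffices to
compute $g(x)$ within $\delta^M$ at any given $x$ with
$\norm{x-\bar x}\le\delta^\eta$. We prove the following statement by induction
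on $n$; the theorem is the case $g=f$.

\emph{Let $g$ be accessible, continuous and subanalytic, with a strict local
minimizer $\bar x\in\R^n$. If a point $y=\bar x+O(\delta)$ is known, then for
every $M$ the point $\bar x$ can be computed within $\delta^M$ from a bounded
number of values of $f$.}

For $n=0$ there is nothing to prove. Let $n\ge1$.

\emph{Step 1: expansion along a line.} Apply Proposition \ref{p:facts}(v) to
$g(\bar x+s\theta')$. For $\theta'$ near a generic direction $\theta$ we get a
convergent expansion in powers of $s^{1/q}$,
\[
g(\bar x+s\theta')=g(\bar x)+s^ph(\theta')+\cdots,
\]
where $pq$ is a positive integer and $h\ge0$ is analytic and not identically
zero. Such a leading term exists because the minimizer is strict. Choose a
rational $\theta\ne0$ such that an expansion of this kind holds near each of
$\theta$ and $-\theta$, with a positive leading coefficient at that point.
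Since $h$ is locally homogeneous of degree $p$,
\begin{equation}\label{e:euler}
\langle\nabla h(\theta),\theta\rangle=p\,h(\theta)>0.
\end{equation}
Substitute $s=\sigma^q$ and $\theta'=\theta+(x-\bar x)/\sigma^q$. For small
$\sigma>0$ and $\norm{x-\bar x}\le\sigma^{2q}$ we obtain
\begin{equation}\label{e:laurent}
g(x+\sigma^q\theta)
=\sum_{i\ge0,\ \alpha}c_{i\alpha}\,\sigma^{i-q|\alpha|}(x-\bar x)^\alpha
=\sum_{j\in\mathbb{Z}}a_j(x)\,\sigma^j,
\end{equation}
with $|c_{i\alpha}|\le C^{1+i+|\alpha|}$. Each coefficient
\[
a_j(x)=\sum_{\alpha\colon j+q|\alpha|\ge0}c_{j+q|\alpha|,\alpha}(x-\bar x)^\alpha
\]
is analytic near $\bar x$.

\emph{Step 2: the coefficients are accessible.} Let
$\norm{x-\bar x}\le\delta^\eta$ and put $\sigma=\delta^{\eta/(2q)}$. The term
of index $(i,\alpha)$ in \eqref{e:laurent} has size at most
$|c_{i\alpha}|\sigma^{i+q|\alpha|}$. So the terms with $|j|>J$ sum to
$O(\sigma^J)$. The same holds with $k\sigma$ in place of $\sigma$, and thus
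\[
g(x+(k\sigma)^q\theta)=\sum_{|j|\le J}k^j\,a_j(x)\sigma^j+O(\sigma^J),
\qquad k=1,\dots,2J+1.
\]
These points lie within $\delta^{\eta/3}$ of $\bar x$, so the left sides can be
computed to any fixed power of $\delta$. The matrix $(k^j)$ is invertible and
independent of $\delta$. Solving gives $a_j(x)$ within $O(\sigma^{J-j})$, and
$J$ is arbitrary.

\emph{Step 3: an analytic hypersurface through $\bar x$.} We construct an
accessible analytic function $A$ with
\begin{equation}\label{e:A}
A(\bar x)=0,\qquad\langle\nabla A(\bar x),\theta\rangle\ne0.
\end{equation}
The coefficient $a_{(p-1)q}$ has gradient $\nabla h(\theta)$ at $\bar x$. Its
value there is $0$ if $p\ne1$, and $g(\bar x)$ if $p=1$. If $p\ne1$ for one of
the directions $\pm\theta$, take $A=a_{(p-1)q}$ for that direction and use
\eqref{e:euler}. If $p=1$ for both, let $A$ be the coefficient $a_0$ for
$\theta$ minus the coefficient $a_0$ for $-\theta$. Then $A(\bar x)=0$ and
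$\langle\nabla A(\bar x),\theta\rangle=h(\theta)+h(-\theta)>0$.

\emph{Step 4: restriction.} After a rational linear change of coordinates,
$\theta=e_n$. Write $x=(x',x_n)$. By \eqref{e:A}, the set $\{A=0\}$ is locally
an analytic graph $x_n=v(x')$ through $\bar x$.

Let $\norm{x'-\bar x'}\le\rho=\delta^\eta$. From sufficiently accurate values
of $A$ compute
\[
\kappa=\bigl(A(x',y_n+\rho)-A(x',y_n)\bigr)/\rho=\partial_nA(\bar x)+O(\rho).
\]
Start at $w=y_n=v(x')+O(\rho)$ and iterate $w\mapsto w-A(x',w)/\kappa$. Each
step multiplies the error by $O(\rho)$, apart from an evaluation error that can
be made smaller than any fixed power of $\delta$. All the points used lie
within $\delta^{\eta/2}$ of $\bar x$. Hence $v$ is accessible.

Since $g$ is H\"older continuous, $g_1(x')=g(x',v(x'))$ is accessible too. It
is continuous and subanalytic near its strict local minimizer $\bar x'$. By
induction, $\bar x'$ can be computed to any fixed power of $\delta$. Evaluating
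$v$ at the result gives $\bar x_n$.

Apart from $y$ and $\delta$, the procedure uses only rational directions,
exponents and iteration counts. None of these changes when $f$ is translated.
\end{proof}

\begin{remark}
This construction recovers the classical objects in the model case
$f(u,v)=L(u)+|v-\gamma(u)|$. Here $L$ and $\gamma$ are analytic, $L$ has a
strict minimum at $0$, and $\gamma(u)=O(\norm{u}^2)$. For $\theta=(0,1)$, Step 3
gives $A=2(v-\gamma(u))$. So $\{A=0\}$ is the fast track, and $g_1=L$ is the
U-Lagrangian for $\bar g=0$.
\end{remark}

\section{Lower bound}\label{s:lower}

Finally we show that the rate cannot be improved, even for convex functions of
one variable and with a stronger oracle.

\begin{theorem}\label{t:lower}
Consider any deterministic method that chooses points $x_1,x_2,\dots$ in
$[0,1]$ and receives the exact values $f(x_k)$ and $f'(x_k)$. For every $c>1$
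there are a constant $C$ and a strongly convex subanalytic $\mathcal{C}^2$
function $f$, with minimizer $\bar x$, such that
\[
|x_k-\bar x|\ge\exp(-Cc^k)\quad\text{for all }k.
\]
\end{theorem}

\begin{proof}
Choose an odd integer $q\ge3$ with $q(c-1)-2c/(c-1)\ge1$. Consider the maps
\[
X(s)=\bar x+s^qu(s),\qquad |\bar x-\tfrac12|\le\eta,\qquad
\sup_{|s|<2}|u(s)-1|\le\eta,
\]
where $u$ is holomorphic on $|s|<2$ and real on the real axis. For small $\eta$,
such a map is increasing on $[-1,1]$ and its range contains $[0,1]$. Define $f$
by $f(X(s))=s^{2q}$. This function is subanalytic and is minimized at $\bar x$.
With $\omega=u+su'/q$ we have
\[
f'(X(s))=\frac{2s^q}{\omega},\qquad
f''(X(s))=\frac{2}{\omega^2}-\frac{2s\omega'}{q\omega^3}.
\]
So $f$ is $\mathcal{C}^2$ and strongly convex when $\eta\le\frac12$ is small
enough. Fix such an $\eta$.

Put $\sigma_k=\exp(-Mc^k)$, where $M$ will be large. Start with
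$X(s)=\frac12+s^q$. We modify $X$ as the method runs, keeping all earlier
answers valid and keeping $x_j=X(s_j)$ with $|s_j|\ge\sigma_j$.

Suppose that $k$ queries have been answered. If
$|x_{k+1}-\bar x|\ge2\sigma_{k+1}^q$, leave $X$ unchanged. Otherwise put
\[
\Pi(s)=\prod_{j\le k}(1-s/s_j)^2,
\]
let $R$ be the Taylor polynomial of degree $q-1$ of $1/\Pi$ at $0$, and add
$\Delta_k=4\sigma_{k+1}^q\Pi R$ to $X$. The double zeros of $\Pi$ preserve the
earlier answers. Since $\Pi R=1+O(s^q)$, the form of $X$ is preserved and
$\bar x$ moves by $4\sigma_{k+1}^q$. In both cases we now have
$|x_{k+1}-\bar x|\ge2\sigma_{k+1}^q$, and hence $|s_{k+1}|\ge\sigma_{k+1}$.

It remains to check that the changes are small. For $k=0$ we have
$\Delta_0=4\sigma_1^q$. For $k\ge1$, the coefficient of $s^i$ in $1/\Pi$ has
modulus at most $(2k/\sigma_k)^i$. So on $|s|\le2$,
\[
|\Pi R|\le q\,(4k/\sigma_k)^q\prod_{j\le k}(3/\sigma_j)^2,
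\]
and therefore
\[
\log\sup_{|s|\le2}|\Delta_k|
\le-Mc^k\Bigl(q(c-1)-\frac{2c}{c-1}\Bigr)+O(k)\le-Mc^k+O(k),
\]
where the $O(k)$ term does not depend on $M$. For large $M$ these suprema sum
to at most $\eta$. By the maximum principle, each of them bounds the change in
$u$ as well as the change in $\bar x$. The maps $X$ thus stay in the family and
converge to a member of it that is consistent with every answer. For that
member, $|x_k-\bar x|\ge\frac12\sigma_k^q$ for all $k$.
\end{proof}

\begin{remark}
A method can query its current estimate after each call, which at most doubles
the number of calls. Since $c>1$ is arbitrary, Theorem \ref{t:lower} shows that
the coefficient of $\log\log(1/\epsilon)$ in Theorem \ref{t:main} cannot be
bounded independently of $f$, even for $n=1$. Continuity cannot be weakened to
lower semicontinuity either. The function $x+2\cdot1_{[0,a)}(x)$ on $[0,1]$ is
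minimized at $a$, and each of its values reveals only whether $x<a$.
\end{remark}

\end{document}
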